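# Johansen's Eigenvalues in Autoregressive Approximations without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit behavior of all eigenvalues in Johansen's procedure, at every frequency, when the lag length $p$ diverges and may be chosen from the data. The transfer function may have poles and zeros of arbitrary integer orders on the unit circle, so every nonexplosive VARMA process is covered. If $m_1\ge\dots\ge m_s$ are its local Smith–McMillan indices, then $p$ times the $i$-th eigenvalue converges to the odd integer $2m_i+1$ whenever $m_i\ge0$. The other eigenvalues are of order $1/T$, with a limit law that is unaffected by the zeros.

Consequently the Johansen and Johansen–Schaumburg rank tests are valid for multiple frequency I(1) processes, even under multicointegration. The likelihood ratio test on the cointegrating spaces remains chi-squared but loses an explicit number of degrees of freedom. In the presence of zeros AIC selects a lag length proportional to $T^{1/2}$, with an explicit constant.

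**JEL Classification:** C12, C13, C32

**Keywords:** Unit Roots, Seasonal Cointegration, Multicointegration, Noninvertibility, Canonical Correlations, Information Criteria

## 1 Introduction

The subject of this paper is likelihood based cointegration analysis in autoregressions that only approximate the data generating process. The process may be integrated at several frequencies and need not be invertible. VARMA processes are the main example, but rationality is not required.

For autoregressions of finite order the theory is due to Johansen (1995) at frequency zero and to Johansen and Schaumburg (1999) at seasonal frequencies. Cubadda (2001) formulates the seasonal problem through complex canonical correlations, and Nielsen (2009) allows for general autoregressive roots.

For diverging lag length, Saikkonen (1992), Saikkonen and Luukkonen (1997) and Lütkepohl and Saikkonen (1999) treat I(1) processes, and Li and Bauer (2020) treat I(2) processes. Bauer and Wagner (henceforth BW) obtain uniform error bounds and the behavior of information criteria for multiple frequency I(1), or MFI(1), processes. They leave open the extension of the Johansen–Schaumburg theory to this setting. Bauer and Buschmeier (2021) develop subspace methods for such processes. All these results assume invertibility.

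BW show by a bivariate example that invertibility can fail for an I(1) process. Their example is multicointegrated in the sense of Granger and Lee (1989): the cumulated equilibrium error cointegrates with the levels, as is natural for flows and their stocks. An I(1) autoregression cannot have this property (Engsted and Johansen, 1999), and the literature has turned to other methods. Kheifets and Phillips (2023) find accelerated convergence and nonstandard inference for fully modified least squares. Phillips and Kheifets (2024) propose an instrumental variable estimator.

For long autoregressions fitted to noninvertible stationary processes, Poskitt (2007) provides error bounds. Using these, Bauer (2025) proves consistency under simple spectral zeros for lag lengths below $T^{1/5}$, and notes that a distribution theory is missing. The obstacle is that the covariance matrix of the regressors becomes singular as the lag length grows.

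We solve the problem left open by BW without assuming invertibility. The central result is

$$p\,\hat\lambda_i\;\to\;\max(2m_i+1,\,0)\quad\text{in probability},$$

where the $\hat\lambda_i$ are Johansen's eigenvalues and $-m_i$ is the integration order of the $i$-th canonical direction. Common trends give the limit 0, ordinary cointegrating relations give 1, and multicointegrating relations give $3,5,\dots$. The scalar case $m_1=0$ corresponds to the behavior of the augmented Dickey–Fuller statistic under stationarity, found by Paparoditis and Politis (2018). We also obtain the limit laws of the rank tests and of the tests and estimators for the cointegrating spaces, together with the growth of the selected lag length.

Section 2 introduces the process class. Section 3 treats the stationary part of the regression, Section 4 contains the main results, and Section 5 concludes. Appendix A provides moment bounds and Appendix B the proofs.

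We write $A^*$ for the conjugate transpose, $\|A\|$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. For a power series, $\|g\|^2=\sum_j\|g_j\|^2$. The lag operator is $L$, weak convergence is $\Rightarrow$, $m^+=\max(m,0)$, and $C$ is a generic constant. A factor $1+o_P(1)$ between two quadratic forms is understood to be uniform in their argument.

## 2 Definitions and Assumptions

Let $d_t=(\zeta^{-t})_{\zeta\in Z_d}$, where $Z_d$ is a finite, possibly empty subset of the unit circle that is closed under conjugation. This vector collects the constant and the harmonics.

For a process $w_t$ and $|\zeta|=1$ put $S^{(0)}_{\zeta,t}=w_t$. For $b\ge1$ let $(1-L/\zeta)S^{(b)}_{\zeta,t}=S^{(b-1)}_{\zeta,t}$, $t\in\mathbb Z$, with arbitrary random initial values at $t=0$. If $\rho$ is rational and its finite poles lie on the unit circle, we define $\rho(L)w_t$ by partial fractions, reading $(1-L/\zeta)^{-b}w_t$ as $S^{(b)}_{\zeta,t}$. Then $\phi(L)[\rho(L)w_t]=(\phi\rho)(L)w_t$ for every polynomial $\phi$.

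**Assumption 1** The real $s$-dimensional process $y_t$ satisfies

$$y_t=\rho(L)w_t+\mu d_t,\qquad w_t=\psi(L)\varepsilon_t,\qquad \rho(0)=\psi(0)=I_s .$$

Here $\rho$ is rational, and all finite poles of $\rho$ and $\rho^{-1}$ lie on the unit circle. Moreover $\sum_jj^{1/2}\|\psi_j\|<\infty$ and $\det\psi(z)\neq0$ for $|z|\le1$. The factors may be complex, but $k=\rho\psi$ has real coefficients.

**Assumption 2** $(\varepsilon_t,\mathcal F_t)$ is a real martingale difference sequence with $\mathbb E(\varepsilon_t\varepsilon_t'|\mathcal F_{t-1})=\Sigma>0$ and $\sup_t\mathbb E\|\varepsilon_t\|^4<\infty$. For $q=2$ or $q=4$ it holds that $\mathbb E(\|\varepsilon_t\|^q|\mathcal F_{t-1})\le C$, and the maximal lag length $H=H_T\to\infty$ satisfies $H^{3/2+1/q}=o(T)$.

For $q=2$ the conditional bound is automatic and $H=o(T^{1/2})$. This contains the noise assumptions and the lag range of BW. For $q=4$, which includes i.i.d. noise with four moments, the range is $H=o(T^{4/7})$. Passing to $\Sigma^{-1/2}y_t$, we take $\Sigma=I_s$. By Wiener's lemma for weighted algebras, $\chi=\psi^{-1}$ also satisfies $\sum_jj^{1/2}\|\chi_j\|<\infty$.

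Every real rational $k$ with $k(0)=I_s$ and no poles or zeros in the open unit disc has a factorization as in Assumption 1. To see this, write $k=c/D$, where $D$ is a scalar polynomial with only unit roots and $c$ is analytic on the closed disc. If $u^*c(\zeta)=0$ with $|\zeta|=\|u\|=1$, then $c=(I_s-zuu^*/\zeta)c_1$, where $c_1$ is analytic and its determinant has one zero fewer. Iteration ends with an invertible $\psi$.

The same device covers the MFI(1) processes that satisfy BW's summability condition and have a summable autoregressive representation. One removes the whole left null space at each unit root, which costs one degree of summability per root.

**Theorem 1** *Let Assumption 1 hold and $|\zeta|=1$. There are integers $m_1\ge\dots\ge m_s$, determined by $k$ and $\zeta$, and rational matrices $U=[u_1,\dots,u_s]$ and $V=[v_1,\dots,v_s]$, analytic and nonsingular at $\zeta$, such that*

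$$\rho(z)v_i(z)=(1-z/\zeta)^{m_i}u_i(z).\tag{1}$$

*They can be chosen so that $\eta=[\eta_1,\dots,\eta_s]:=\chi(\zeta)V(\zeta)$ is unitary and the matrices $\eta$ at $\zeta$ and $\bar\zeta$ are conjugate.*

**Proof:** The Smith–McMillan form of $\rho$ gives (1). Hence $k=U\,\mathrm{diag}((1-z/\zeta)^{m_i})V^{-1}\psi$, where the outer factors are continuous and nonsingular at $\zeta$. It follows that $\mathrm{span}\{\eta_i:m_i\ge m\}$ is the set of limits, as $x\uparrow1$, of vectors $a(x)$ with $k(x\zeta)a(x)=O((1-x)^m)$. These nested spaces depend only on $k$ and are conjugate at conjugate points.

The form (1) is preserved by any nonsingular change that replaces $v_i$ by a constant combination of the $v_j$ with $m_j\ge m_i$. Thus $\eta$ can be any orthonormal basis adapted to the nested spaces. □

We suppress the dependence of $m_i,U,V,\eta$ on $\zeta$.

**Definition 1** The *cointegrating rank* at $\zeta$ is $r_\zeta=\#\{i:m_i\ge0\}$. Put $c_\zeta=s-r_\zeta$ and $n_\zeta=\#\{i:m_i=0\}$. The *cointegrating space* is spanned by the first $r_\zeta$ rows of $U(\zeta)^{-1}$. Finally,

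$$\kappa=\sum_{|\zeta|=1}\sum_{i=1}^s(m_i^+)^2 .$$

By (1), the cointegrating space consists of the values $\phi(\zeta)$ of those polynomial rows $\phi$ for which $\phi\rho$ has no poles. An index $m_i>0$ means that one such relation $\phi(L)y_t$ is over-differenced $m_i$ times. Thus $r_\zeta-n_\zeta$ counts the multicointegrating or otherwise over-differenced relations. The MFI(1) case is $m_i\ge-1$ at all points, and invertibility is $\kappa=0$.

All regressions include $d_t$ and use the common sample $t=H+1,\dots,T$, of size $N=T-H$. Put $\langle a,b\rangle_0=N^{-1}\sum_ta_tb_t^*$. Let $\langle a,b\rangle$ be the same moment of the residuals from regression on $d_t$, and let $|a|_T^2=\mathrm{tr}\langle a,a\rangle$.

**Definition 2** A random lag length $\hat p\le H$ is *admissible* if $\hat p\to\infty$ in probability.

Every $o_P$ and $O_P$ statement involving $p$ is uniform over $h_T\le p\le H$, for an arbitrary deterministic sequence $h_T\to\infty$. Such statements apply to any admissible $\hat p$, because $\mathbb P(\hat p<h_T)\to0$ if $h_T$ grows slowly enough.

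## 3 Autoregressive Approximations of the Stationary Part

We parametrize a filter $\phi$ by $g=\phi\rho$ instead of by its coefficients. Zeros of $\rho$ then appear as finitely many linear restrictions on $g$, and no ill-conditioned matrix has to be inverted.

Let $\mathcal P_n$ be the space of complex polynomial rows of degree at most $n$ that vanish at zero. Define

$$\mathcal G_p=\{\phi\rho:\ \phi\in\mathcal P_p,\ \phi\rho\text{ a polynomial}\},\qquad (g,h)_\psi=\frac1{2\pi}\int_{-\pi}^{\pi} (g\psi\psi^*h^*)(e^{i\omega})\,d\omega .$$

The norm $\|g\|_\psi=\|g\psi\|$ is equivalent to $\|g\|$.

Consider the polynomial matrices $G=\Phi\rho$, where $\Phi$ is a polynomial of degree at most $p$ with $\Phi(0)=I_s$. Among them let $G_p$ minimize $\|G\|_\psi$, and let $\tilde G_p$ minimize $|G(L)w|_T$. Then $\tilde e_t=\tilde G_p(L)w_t$ is the least squares residual when the true unit root restrictions are imposed.

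Fix a finite subset $Z$ of the circle that is closed under conjugation. It is to contain $Z_d$, the poles of $\rho$ and $\rho^{-1}$, and all points at which statistics are computed. Let $\ell_a$ be the orthonormal Legendre polynomial of degree $a$ on $[0,1]$, signed so that $\ell_a(0)=\sqrt{2a+1}$. With $\vartheta=z\,d/dz$ define

$$\Lambda_\iota(g)=p^{-1/2}\big[\ell_a(\vartheta/p)(gv_i)\big](\zeta),\qquad \iota=(\zeta,i,a),\quad \zeta\in Z,\quad 0\le a\le m_i^+ .$$

These functionals act on matrices row by row. Call $\iota$ *bound* if $a<m_i^+$ and *free* if $a=m_i^+$.

For a polynomial $g$, (1) shows that $g\rho^{-1}$ is a polynomial if and only if each $gv_i$ vanishes to order $m_i^+$ at $\zeta$. This is the case if and only if all bound functionals vanish at $g$. In that case, with $g=\phi\rho$ and $m_i\ge0$, only the leading coefficient of $\ell_{m_i}$ contributes to the free functional, and

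$$\Lambda_{\zeta,i,m_i}(g)=\theta_{m_i}\,p^{-m_i-1/2}\,\phi(\zeta)u_i(\zeta),\qquad \theta_m=\sqrt{2m+1}\,\frac{(2m)!}{m!}.\tag{2}$$

**Theorem 2** *Let Assumptions 1 and 2 hold, and put $\Pi=\mathrm{diag}(\mathbf 1\{m_i\le0\})$.*

*(i) The Gram matrix of the Riesz representers of the free functionals in $(\mathcal G_p,\|\cdot\|_\psi)$ tends to the identity as $p\to\infty$.*

*(ii) $p\|G_p-\chi\|_\psi^2\to\kappa$.*

*(iii) $\|\tilde G_p-\chi\|=O_P(p^{-1/2}+(H/T)^{1/2})$ and $|\tilde e-\varepsilon|_T=o_P(1)$. For every free index,*

$$p^{1/2}\Lambda_{\zeta,i,a}(\tilde G_p)=\sqrt{2a+1}\,\eta_i+o_P(1).$$

*(iv) $\tilde G_p(\zeta)\psi(\zeta)=\eta\Pi\eta^*+o_P(1)$ for $\zeta\in Z$.*

For $s=1$, the constant in (ii) is the Fisher–Hartwig exponent known from Toeplitz determinants (Widom, 1973).

Parts (iii) and (iv) explain the results that follow. The residuals approach the innovations in mean square, but their transfer function at $\zeta$ approaches a projection. This projection preserves the shocks that drive the common trends, which determine the rank test. It removes the shocks with $m_i>0$, which would otherwise enter tests on the cointegrating space.

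## 4 Autoregressive Approximations of Unit Root Processes

Let $\hat\Phi_p$, with $\hat\Phi_p(0)=I_s$, be the unrestricted least squares autoregressive polynomial of order $p$. Let $\hat\Sigma_p$ be its residual variance.

Johansen's eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_s$ at $\zeta$ are the squared sample canonical correlations of $(1-L/\zeta)y_t$ and $y_{t-1}$. Both variables are corrected for $d_t$ and for $(1-L/\zeta)y_{t-j}$, $1\le j<p$.

Let $W=W_\zeta$ be a standard $s$-dimensional Brownian motion. It is real for $\zeta=\pm1$ and circular complex otherwise, with $\mathbb EW(1)W(1)^*=I_s$. These motions are independent across points, except that $W_{\bar\zeta}=\overline{W_\zeta}$.

For $i>r_\zeta$ let $F_i$ be the $(|m_i|-1)$-fold integral of $W_i$, corrected in $L^2[0,1]$ for

- the $b$-fold integrals of $W_j$ with $j>r_\zeta$ and $0\le b<|m_j|-1$, and
- a constant, if $\zeta\in Z_d$.

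With $F=(F_i)_{i>r_\zeta}$ put

$$\Xi_\zeta=\int_0^1dW\,F^*\Big(\int_0^1FF^*\Big)^{-1/2},$$

and let $\Xi_\zeta^-$ consist of its last $c_\zeta$ rows. In the MFI(1) case $F$ is a Brownian motion, demeaned if $\zeta\in Z_d$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and compute the eigenvalues with an admissible $\hat p$. The following holds jointly at any finite set of points $\zeta$ of the unit circle.*

*(i) $\hat p\,\hat\lambda_i\to2m_i+1$ in probability for $i\le r_\zeta$.*

*(ii) $(T\hat\lambda_i)_{i>r_\zeta}$ converges in distribution to the ordered eigenvalues of $\Xi_\zeta^-(\Xi_\zeta^-)^*$.*

Two scalar cases illustrate (i). At $\zeta=1$ the population eigenvalue is exactly $1/(p+1)$ for $y_t=\varepsilon_t$, and exactly $3/(p+3)$ for $y_t=\varepsilon_t-\varepsilon_{t-1}$.

Now let $Z_0\subset Z$ be closed under conjugation. The Gaussian likelihood ratio statistic for a hypothesis on $(\Phi(\zeta))_{\zeta\in Z_0}$ is

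$$N\min_\Phi\big\{\log\det\langle\Phi(L)y,\Phi(L)y\rangle-\log\det\hat\Sigma_p\big\}.$$

The minimum is over real polynomials of degree at most $p$ with $\Phi(0)=I_s$ that satisfy the hypothesis.

Write $LR(\bar r)$ for the statistic of the hypothesis $\mathrm{rank}\,\Phi(\zeta)\le\bar r_\zeta$, $\zeta\in Z_0$, with equal ranks at conjugate points. For $Z_0=\{1\}$ this is Johansen's trace statistic. For a conjugate pair it is the Johansen–Schaumburg statistic. Write $LR_\beta$ for the statistic of the hypothesis that the rows of each $\Phi(\zeta)$ lie in the true cointegrating space. Sums over $Z_0$ count both members of a conjugate pair.

**Theorem 4** *Let Assumptions 1 and 2 hold and use an admissible $\hat p$.*

*(i) At the true ranks, $LR(r)\Rightarrow\sum_{\zeta\in Z_0}\|\Xi^-_\zeta\|^2$. If $\bar r_\zeta<r_\zeta$ for some $\zeta$, then*

$$\frac{\hat p}{T}LR(\bar r)\to\sum_{\zeta\in Z_0}\ \sum_{\bar r_\zeta<i\le r_\zeta}(2m_i+1)>0\quad\text{in probability.}$$

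*(ii) The test of the cointegrating spaces given the ranks satisfies*

$$LR_\beta-LR(r)\Rightarrow\chi^2\Big(\sum_{\zeta\in Z_0}n_\zeta c_\zeta\Big),$$

*where $\chi^2(0)$ is the point mass at zero.*

*(iii) Let $\Phi^R$ attain the minimum in $LR(r)$, and let $\zeta\in Z_0$. With probability tending to one, $\Phi^R(\zeta)$ has the same row space as $[I_{r_\zeta},\hat B]U(\zeta)^{-1}$ for some $\hat B$. Jointly for $i\le r_\zeta<j$,*

$$\hat p^{\,m_i}\,T^{|m_j|}\,\hat B_{ij}\Rightarrow-\mathbf 1\{m_i=0\}\Big[\int dW_i\,F^*\Big(\int FF^*\Big)^{-1}\Big]_j .$$

The nominal number of degrees of freedom in (ii) is $\sum r_\zeta c_\zeta$. Each over-differenced relation thus removes $c_\zeta$ of them. By (iii), ordinary relations have the usual mixed normal limit. In an I(1) system, multicointegrating relations are estimated with error $o_P(T^{-1}\hat p^{-m_i})$.

It remains to consider lag selection. Let $\hat p_{IC}$ minimize

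$$IC(p)=\log\det\hat\Sigma_p+ps^2C_T/T,\qquad 1\le p\le H,$$

where $\inf_TC_T>1$ and $C_T/T\to0$.

**Theorem 5** *Let Assumptions 1 and 2 hold.*

*(i) If $k^{-1}$ is not a polynomial, then $\hat p_{IC}$ is admissible.*

*(ii) If $q=4$, then*

$$IC(p)=\log\det\langle\varepsilon,\varepsilon\rangle+\frac\kappa p+\frac{s^2(C_T-1)p}{T}+o_P\Big(\frac1p+\frac pT\Big).$$

*(iii) If $q=4$, $\kappa>0$ and $p_T:=\{\kappa T/(s^2(C_T-1))\}^{1/2}\le H$, then $\hat p_{IC}/p_T\to1$ in probability.*

Part (ii) is the noninvertible counterpart of the expansions in Hannan and Deistler (1988, Section 7.4) and in BW. By (iii), the orders chosen by both AIC and BIC lie beyond the range $o((T/\log T)^{1/2})$ used there. If a finite order autoregression cannot be excluded, then $\max(\hat p_{IC},h_T)$ is always admissible.

**Corollary 1** *Let Assumptions 1 and 2 hold and use an admissible $\hat p$.*

*(i) The estimator $\hat r_\zeta=\#\{i:\hat p\hat\lambda_i>1/2\}$ is consistent for $r_\zeta$. For $i\le r_\zeta$, the integer nearest to $(\hat p\hat\lambda_i-1)/2$ is consistent for $m_i$.*

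*(ii) For MFI(1) processes, invertible or not, the rank tests are consistent. They have the same null limit as in a finite order autoregression with the same deterministic terms.*

*(iii) The usual chi-squared test of the cointegrating spaces does not over-reject asymptotically. If its degrees of freedom are replaced by the estimate of $\sum n_\zeta c_\zeta$ from (i), it has exact asymptotic size, provided this sum is positive.*

As an illustration take BW's example, with i.i.d. noise having four moments and without deterministic terms:

$$(1-L)y_t=\begin{bmatrix}1&1.5-L\\1-L&0.5L-0.5L^2\end{bmatrix}\varepsilon_t .$$

Here $k$ has a simple pole of rank one at $1$ and a constant determinant. Hence $(m_1,m_2)=(1,-1)$ and $\kappa=1$. With $H=\lfloor T^{0.55}\rfloor$, AIC selects $\hat p\sim\sqrt T/2$. Then $\hat p\hat\lambda_1\to3$, and $T\hat\lambda_2$ has the squared Dickey–Fuller limit. The cointegrating vector is estimated with error $o_P(T^{-3/2})$, and the likelihood ratio statistic for its true value tends to zero.

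## 5 Summary and Conclusions

Invertibility is not needed for the rank tests of Johansen and of Johansen and Schaumburg in long autoregressions, and the lag length may be estimated. Zeros on the unit circle do change the selected lag length, the precision of the estimated cointegrating space, and the degrees of freedom of tests on that space. The integers that govern these changes can be read off the eigenvalues that the procedure already computes.

The results are pointwise in the data generating process and assume conditional homoskedasticity. Fractional orders and drift terms are not covered. For over-differenced relations, Theorem 4(iii) bounds the estimation error but does not identify its exact order.

## References

Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

Bauer, D. and R. Buschmeier (2021). Asymptotic properties of estimators for seasonally cointegrated state space models obtained using the CVA subspace method. *Entropy* 23, 436.

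Bauer, D. and M. Wagner. Autoregressive approximations of multiple frequency I(1) processes. Working paper, arsenal research and Institute for Advanced Studies, Vienna.

Chan, N.H. and C.Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Annals of Statistics* 16, 367–401.

Cubadda, G. (2001). Complex reduced rank models for seasonally cointegrated time series. *Oxford Bulletin of Economics and Statistics* 63, 497–511.

Engsted, T. and S. Johansen (1999). Granger's representation theorem and multicointegration. In R.F. Engle and H. White (eds.), *Cointegration, Causality and Forecasting*. Oxford University Press.

Granger, C.W.J. and T.-H. Lee (1989). Investigation of production, sales and inventory relationships using multicointegration and non-symmetric error correction models. *Journal of Applied Econometrics* 4, S145–S159.

Hannan, E.J. and M. Deistler (1988). *The Statistical Theory of Linear Systems*. Wiley.

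Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Johansen, S. and E. Schaumburg (1999). Likelihood analysis of seasonal cointegration. *Journal of Econometrics* 88, 301–339.

Kheifets, I.L. and P.C.B. Phillips (2023). Fully modified least squares cointegrating parameter estimation in multicointegrated systems. *Journal of Econometrics* 232, 300–319.

Kurtz, T.G. and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Annals of Probability* 19, 1035–1070.

Li, Y. and D. Bauer (2020). Modeling I(2) processes using vector autoregressions where the lag length increases with the sample size. *Econometrics* 8, 38.

Lütkepohl, H. and P. Saikkonen (1999). Order selection in testing for the cointegrating rank of a VAR process. In Engle and White (eds.), as above.

Nielsen, B. (2009). Test for cointegration rank in general vector autoregressions. Working paper, Nuffield College, Oxford.

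Paparoditis, E. and D.N. Politis (2018). The asymptotic size and power of the augmented Dickey–Fuller test for a unit root. *Econometric Reviews* 37, 955–973.

Phillips, P.C.B. and I.L. Kheifets (2024). High-dimensional IV cointegration estimation and inference. *Journal of Econometrics* 238, 105622.

Phillips, P.C.B. and V. Solo (1992). Asymptotics for linear processes. *Annals of Statistics* 20, 971–1001.

Poskitt, D.S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Annals of the Institute of Statistical Mathematics* 59, 697–725.

Saikkonen, P. (1992). Estimation and testing of cointegrated systems by an autoregressive approximation. *Econometric Theory* 8, 1–27.

Saikkonen, P. and R. Luukkonen (1997). Testing cointegration in infinite order vector autoregressive processes. *Journal of Econometrics* 81, 93–126.

Widom, H. (1973). Toeplitz determinants with singular generating functions. *American Journal of Mathematics* 95, 333–383.

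## A Preliminaries

The span of $d_t$ is shift invariant, so we may set $\mu=0$. Fix an integer $\nu\ge0$ such that $\rho$ and $\rho^{-1}$ are $O(|z|^\nu)$ at infinity, and put $n=H+\nu$. Let $\chi^{[p]}$ be the Taylor polynomial of $\chi$ of degree $p-\nu$, and let $\tau_p=(\chi^{[p]}-\chi)(L)w$.

For deterministic coefficients,

$$\Big\|\sum_{l<t}\alpha_{lt}\varepsilon_l\varepsilon_t'\Big\|_q\le C\Big(\sum|\alpha_{lt}|^2\Big)^{1/2},\qquad\Big\|\sum_t\alpha_t(\varepsilon_t\varepsilon_t'-I_s)\Big\|_2\le C\Big(\sum|\alpha_t|^2\Big)^{1/2}.\tag{3}$$

The first bound follows from two applications of Burkholder's inequality and the conditional moment bound. The second follows from orthogonality of martingale differences.

**Lemma 1** *The following statements hold for corrected and for uncorrected moments.*

*(i) For all polynomials $g,h$ of degree at most $n$,*

$$\|\langle g(L)w,h(L)w\rangle-(g,h)_\psi\|\le\delta_T\|g\|\|h\|,\qquad\delta_T=O_P(H^{1/2+1/q}T^{-1/2})=o_P(1).$$

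*(ii) $\|\langle\varepsilon,g(L)w\rangle\|\le O_P((H/T)^{1/2})\|g\|$ uniformly on $\mathcal P_n$. The corrected and uncorrected moments differ by $O_P(H^{1/2}/T)\|g\|$.*

*(iii) For deterministic $g_p\in\mathcal P_n$ of bounded norm, $\max_{p\le H}\|\langle\varepsilon,g_p(L)w\rangle\|=o_P(H^{-1/2})$.*

*(iv) $|\tau_p|_T=o_P(p^{-1/2})$ and $\langle\varepsilon,\tau_p\rangle=o_P((pT)^{-1/2})$.*

**Proof:** We start with uncorrected moments.

*Proof of (i):* Fix $l,l'\ge0$ and center the block matrix $(\langle\varepsilon_{t-l-i},\varepsilon_{t-l'-j}\rangle_0)_{0\le i,j\le n}$ at its mean. Shifting the summation index by $i$ turns it into a block Toeplitz matrix plus a remainder. Each entry of the remainder is $N^{-1}$ times a sum of at most $2n$ centered products. By (3), the remainder has expected norm $O(n^{3/2}/T)$.

The operator norm of the Toeplitz part is at most the supremum of its symbol, a trigonometric polynomial of degree $n$. At most one coefficient involves equal time indices, and it is $O(T^{-1/2})$ in $L^2$. By (3), the sum $P(\omega)$ of the other terms is $O((n/T)^{1/2})$ in $L^q$, uniformly in $\omega$. Nikolskii's inequality $\sup|P|\le Cn^{1/q}(\int|P|^q)^{1/q}$ therefore bounds the expected operator norm by $Cn^{1/2+1/q}T^{-1/2}$.

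This bound dominates that for the remainder and is uniform in $l,l'$. Summation with weights $\|\psi_l\|\|\psi_{l'}\|$ proves (i).

*Proof of (ii)–(iv):* By (3),

$$\|\langle\varepsilon,f(L)\varepsilon\rangle_0\|_q\le CT^{-1/2}\|f\|\qquad\text{if }f(0)=0.\tag{4}$$

Taking $f=z^j\psi$ and applying Cauchy–Schwarz over $j\le n$ gives (ii). A union bound makes the maximum in (iii) $O_P(H^{1/q}T^{-1/2})=o_P(H^{-1/2})$.

For (iv), note that

$$\max_p\,p^{1/2}|\tau_p|_T\le C\sum_{j>h_T-\nu}j^{1/2}\|\chi_j\|\,|w_{t-j}|_T .$$

The mean of the right side tends to zero. The same argument with (4) bounds $\langle\varepsilon,\tau_p\rangle_0$.

*Correction for $d_t$:* We have $\langle d,d\rangle_0=I+O(T^{-1})$. Moreover $\langle\varepsilon,d\rangle_0$ and $\langle w_{t-j},d\rangle_0$ are $O(T^{-1/2})$ in $L^2$, uniformly in $j$. The correction thus changes (i) by $O_P(H/T)$, and (ii) and (iii) by $O_P(H^{1/2}/T)$. It does not increase $|\tau_p|_T$, and it changes $\langle\varepsilon,\tau_p\rangle$ by $O_P(T^{-1/2})o_P(p^{-1/2})$. □

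As in BW, we separate a fixed number of integrated regressors from a growing number of stationary ones. Let $m$ exceed all $|m_i|$. For $\zeta\in Z$, $i>r_\zeta$ and $1\le b\le|m_i|$, Hermite interpolation provides a polynomial row $\pi_{\zeta,i,b}$ that vanishes at $0$, vanishes to order $m$ on $Z\setminus\{\zeta\}$, and satisfies

$$\pi_{\zeta,i,b}(z)U(z)=(1-z/\zeta)^{|m_i|-b}\,\mathbf e_i'+O(|z-\zeta|^m).$$

Here $\mathbf e_i$ is the $i$-th unit vector. Let $\pi$ stack the rows $T^{1-b}\pi_{\zeta,i,b}$, and put $\xi_t=\pi(L)y_t$. We call the coordinates with $b=|m_i|$ *leading*.

By (1), $\phi\rho$ is analytic at $\zeta$ exactly when $\phi u_i$ vanishes to order $|m_i|$ for every $i>r_\zeta$. Every polynomial row therefore has a unique decomposition

$$\phi=\alpha\pi+\phi_0,\qquad g=\phi_0\rho\text{ a polynomial},\qquad\phi(L)y_t=\alpha\xi_t+g(L)w_t .\tag{5}$$

For $i\le r_\zeta$ we have $\phi(\zeta)u_i(\zeta)=\phi_0(\zeta)u_i(\zeta)$. For $i>r_\zeta$ we have $\phi(\zeta)u_i(\zeta)=T^{1-|m_i|}\alpha_{\zeta,i,|m_i|}$.

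Put $X^{(0)}_{\zeta,t}=\varepsilon_t$ and $X^{(b)}_{\zeta,t}=\sum_{l=1}^{t-1}\zeta^{l-t}X^{(b-1)}_{\zeta,l}$. Let $x_t$ stack the variables $T^{1-b}\eta_i^*X^{(b)}_{\zeta,t}$. Let $f_\zeta$ be the sample residual of the leading coordinates of $x_t$ at $\zeta$, regressed on $d_t$ and the other coordinates at $\zeta$. Define

$$M_\zeta=T^{-1}\langle f_\zeta,f_\zeta\rangle,\qquad\Xi_{\zeta,T}=\eta^*\langle\varepsilon,f_\zeta\rangle M_\zeta^{-1/2}.$$

These quantities do not depend on $p$.

**Lemma 2**

*(i) $T^{-1}\langle x,x\rangle$ converges weakly to an a.s. positive definite matrix that is block diagonal in $\zeta$. Also $\langle\varepsilon,x\rangle=O_P(1)$, and $(M_\zeta,\Xi_{\zeta,T})\Rightarrow(\int FF^*,\Xi_\zeta)$ jointly.*

*(ii) $|\xi-x|_T=O_P(1)$ and $\langle\varepsilon,\xi-x\rangle=o_P(1)$.*

*(iii) Let $\bar x$ be the coordinate $(\zeta,i,b)$ of $x$. For all $j\ge1$,*

$$\langle w_{t-j},\bar x\rangle=\zeta^j\psi(\zeta)\big(\langle\varepsilon,\bar x\rangle+\mathbf 1\{b=1\}\eta_i\big)+D_j .$$

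*Here $\|D_j\|\le O_P(1)a_j$ with $\mathbb Ea_j^2\le Cj/T$, and the factor $O_P(1)$ does not depend on $j$.*

*(iv) $\|\langle g(L)w,\xi\rangle\|\le O_P(H^{1/2})\|g\|$ uniformly over polynomials of degree at most $n$.*

**Proof of (i):** This is the standard limit theory for unit root regressors; compare Chan and Wei (1988). The martingale functional central limit theorem gives $T^{-1/2}\sum_{l\le T\cdot}\zeta^l\eta^*\varepsilon_l\Rightarrow W_\zeta$ jointly. By continuous mapping, the coordinate $(\zeta,i,b)$ of $T^{-1/2}\zeta^tx_t$ converges to the $(b-1)$-fold integral of $W_i$.

Sample products at distinct points vanish by the Riemann–Lebesgue argument. Correction for $d_t$ therefore amounts to demeaning at the points of $Z_d$. The sums involving $\varepsilon_t$ have predictable integrands, and their martingale integrators have bounded variance. They converge to the corresponding Itô integrals (Kurtz and Protter, 1991, Theorem 2.2). Positive definiteness follows from the nondifferentiability of Brownian paths.

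**Proof of (ii):** Suppose first that the initial values are zero. The function $(\psi(z)-\psi(\zeta))/(1-z/\zeta)$ has square summable coefficients (Phillips and Solo, 1992). Hence $S^{(1)}_{\zeta,t}-\psi(\zeta)X^{(1)}_{\zeta,t}$ is bounded in $L^2$. By induction, for $b\ge1$ and $1\le t\le T$,

$$\|S^{(b)}_{\zeta,t}\|_2\le CT^{b-1/2},\qquad\|S^{(b)}_{\zeta,t}-\psi(\zeta)X^{(b)}_{\zeta,t}\|_2\le CT^{b-1}.$$

The only pole of $\pi_{\zeta,i,b}\rho$ is $\zeta$, with leading term $(1-z/\zeta)^{-b}\mathbf e_i'V(\zeta)^{-1}$. Since $\mathbf e_i'V(\zeta)^{-1}\psi(\zeta)=\eta_i^*$, the difference $\xi_t-x_t$ is bounded in $L^2$. It is also $\mathcal F_{t-1}$-measurable. This gives both claims. Nonzero initial values add finitely many terms, each a fixed random variable times a bounded deterministic array, and these obey the same bounds.

**Proof of (iii):** Let $x_t^\circ$ be the residual of $\bar x_t$ on $d_t$, extended to $t=T+1$. The regression coefficient of $\zeta^{-t}$ is $O_P(T^{1/2})$. Summation by parts shows that the other coefficients are $O_P(T^{-1/2})$. Since $\zeta X^{(b)}_{\zeta,t+1}-X^{(b)}_{\zeta,t}=X^{(b-1)}_{\zeta,t}$, the sequence

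$$\zeta x^\circ_{t+1}-x^\circ_t-\mathbf 1\{b=1\}\eta_i^*\varepsilon_t$$

has sample root mean square $O_P(T^{-1/2})$. Moreover $x^\circ_{H+1}$ and $x^\circ_{T+1}$ are $O_P(T^{1/2})$.

Write $\varepsilon_{t-j}-\zeta^j\varepsilon_t=(1-L/\zeta)\sigma_t$, where $\sigma_t=-\sum_{l=0}^{j-1}\zeta^{j-l}\varepsilon_{t-l}$ has $L^2$ norm $O(j^{1/2})$. Summation by parts yields

$$\langle\varepsilon_{t-j}-\zeta^j\varepsilon_t,\bar x\rangle=-\langle\sigma_t,\zeta x^\circ_{t+1}-x^\circ_t\rangle_0+\frac{\bar\zeta}{N}\big(\sigma_T\,x^{\circ*}_{T+1}-\sigma_H\,x^{\circ*}_{H+1}\big).$$

By (3), $\|\langle\sigma,\varepsilon\rangle_0+\zeta^jI_s\|_2\le C(j/T)^{1/2}$. This proves the claim with $\varepsilon$ in place of $w$ and $I_s$ in place of $\psi(\zeta)$. Apply it at lag $j+l$, multiply by $\psi_l$ and sum over $l$. The bound persists because $\sum_l\|\psi_l\|(j+l)^{1/2}\le Cj^{1/2}$. The same summation shows that $\langle w,\bar x\rangle=O_P(1)$.

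**Proof of (iv):** By (iii), $\sum_{j=0}^n\|\langle w_{t-j},x\rangle\|^2=O_P(H)$, and Cauchy–Schwarz applies. The contribution of $\xi-x$ is $O_P(1)\|g\|$ by (ii) and Lemma 1(i). □

## B Proofs of the Theorems

### B.1 Proof of Theorem 2

**Proof of (i):** Since $\vartheta(z^jv)=z^j(j+\vartheta)v$, polynomials of degree at most $p+\nu$ satisfy

$$\Lambda_{\zeta,i,a}(g)=p^{-1/2}\sum_jg_j\zeta^j\big[\ell_a(j/p)v_i(\zeta)+O(p^{-1})\big],\tag{6}$$

with a remainder that is uniform in $j$. Define

$$h_\iota(z)=p^{-1/2}\sum_{j=1}^{p-\nu}\ell_a(j/p)(z/\zeta)^j\,\eta_i^*\chi(\zeta).$$

This function has bounded norm. By summation by parts it is $O(p^{-1/2})$ on the circle outside any fixed neighborhood of $\zeta$. Since $\psi\psi^*$ is continuous, replacing it by its value at $\zeta$ changes $(g,h_\iota)_\psi$ by $o(1)\|g\|$. After this replacement the inner product is the main term of (6), apart from at most $2\nu$ summands. Thus

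$$\Lambda_\iota(g)=(g,h_\iota)_\psi+o(1)\|g\|\qquad\text{uniformly on }\mathcal P_{p+\nu}.\tag{7}$$

Now insert $g=h_{\iota'}$ in (6). At distinct points the result tends to zero by summation by parts. At the same point it tends to $\eta_{i'}^*\eta_i\int_0^1\ell_a\ell_{a'}$. The $h_\iota$ are therefore asymptotically orthonormal. By (7), they differ by $o(1)$ from the representers of the $\Lambda_\iota$ in both $\mathcal P_{p-\nu}$ and $\mathcal P_{p+\nu}$.

Let $\mathcal I_j\subset\mathcal P_j$ be the common kernel of the bound functionals. The choice of $\nu$ gives

$$\mathcal I_{p-\nu}\subset\mathcal G_p\subset\mathcal I_{p+\nu}.$$

A free $h_\iota$ is asymptotically orthogonal to the bound representers. Its distance to $\mathcal I_{p-\nu}$, and hence to $\mathcal G_p$, is therefore $o(1)$. By (7), the representer of $\Lambda_\iota$ in $\mathcal G_p$ is $h_\iota+o(1)$.

**Proof of (ii):** If $G(0)=I_s$, then $\|G\|_\psi^2=s+\|G-\chi\|_\psi^2$. So $G_p$ minimizes the distance to $\chi$. We have $\|\chi-\chi^{[p]}\|=o(p^{-1/2})$. By (6) and dominated convergence,

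$$p^{1/2}\Lambda_{\zeta,i,a}(\chi^{[p]})\to\ell_a(0)\eta_i=\sqrt{2a+1}\,\eta_i .\tag{8}$$

Consider the equations $\Lambda_\iota(g)=-\Lambda_\iota(\chi^{[p]})$ for all bound $\iota$. Let $g^\pm$ be their solutions of minimal $\psi$-norm with rows in $\mathcal P_{p\pm\nu}$. By asymptotic orthonormality, both equal

$$g^0=-p^{-1/2}\sum_{\iota\text{ bound}}\sqrt{2a+1}\,\eta_ih_\iota$$

up to $o(p^{-1/2})$ in norm. Since $\sum_{a<m}(2a+1)=m^2$, we have $p\|g^0\|^2_\psi\to\kappa$.

Put $g_p=G_p-\chi^{[p]}$. The matrix $\chi^{[p]}+g^-$ is feasible in the problem defining $G_p$, so $\|g_p\|_\psi\le\|g^-\|_\psi+o(p^{-1/2})$. On the other hand, $g_p$ solves the above equations in $\mathcal P_{p+\nu}$. By Pythagoras,

$$\|g_p-g^+\|_\psi^2=\|g_p\|_\psi^2-\|g^+\|_\psi^2=o(1/p).$$

Hence $g_p=g^0+o(p^{-1/2})$, which proves (ii). The free functionals are $o(p^{-1/2})$ at $g^0$. For free indices, (8) therefore holds with $G_p$ in place of $\chi^{[p]}$.

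**Proof of (iii):** Define $\gamma_p$, with rows in $\mathcal G_p$, by

$$(\gamma_p,g)_\psi=\langle\varepsilon,g(L)w\rangle_0\qquad\text{for all }g\in\mathcal G_p.$$

Lemma 1(ii) gives $\|\gamma_p\|=O_P((H/T)^{1/2})$. By Assumption 2,

$$\delta_T\|\gamma_p\|=O_P(H^{1+1/q}/T)=o_P(H^{-1/2}).$$

Both $G_p$ and $\chi$ are $\psi$-orthogonal to $\mathcal G_p$, so $(g_p,g)_\psi=o(p^{-1/2})\|g\|$ on $\mathcal G_p$. Also $G_p(L)w=\varepsilon+\tau_p+g_p(L)w$. The normal equations $\langle\tilde e,g(L)w\rangle=0$ and Lemma 1 now give

$$\langle(\tilde G_p-G_p+\gamma_p)(L)w,\,g(L)w\rangle=o_P(p^{-1/2})\|g\|\qquad\text{uniformly on }\mathcal G_p .$$

Take for $g$ the rows of $\tilde G_p-G_p+\gamma_p$ and use Lemma 1(i). This yields

$$\|\tilde G_p-G_p+\gamma_p\|=o_P(p^{-1/2}).\tag{9}$$

The two norm bounds in (iii) follow from (9), part (ii) and Lemma 1.

If $h$ is the representer of a free $\Lambda_\iota$ in $\mathcal G_p$, then $\Lambda_\iota(\gamma_p)=\langle\varepsilon,h(L)w\rangle_0$. This is $o_P(H^{-1/2})$ by Lemma 1(iii). Together with (9) and the limit for $G_p$, this proves the last claim.

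**Proof of (iv):** We have $\tilde G_p(\zeta)\psi(\zeta)\eta_i=p^{1/2}\Lambda_{\zeta,i,0}(\tilde G_p)$. This is zero if $m_i>0$, and it is $\eta_i+o_P(1)$ otherwise. □

### B.2 Proof of Theorem 3

**Step 1: the sample norm.** In the decomposition (5), Lemma 2(iv) bounds the cross term by $O_P(H^{1/2})\|\alpha\|\|g\|$. The two squared terms have exact orders $T\|\alpha\|^2$ and $\|g\|^2$. Hence, for all rows $\phi$ of degree at most $H$,

$$|\phi(L)y|_T^2=(1+o_P(1))\Big(\sum_\zeta\alpha_\zeta\langle x_\zeta,x_\zeta\rangle\alpha_\zeta^*+\|g\|_\psi^2\Big),\tag{10}$$

where the subscript $\zeta$ selects the block at $\zeta$. Define

$$\mathcal D_\zeta=\begin{bmatrix}\mathrm{diag}(\theta_{m_i}p^{-m_i-1/2})_{i\le r_\zeta}&0\\0&\mathrm{diag}(T^{|m_i|-1/2})_{i>r_\zeta}\,M_\zeta^{1/2}\end{bmatrix}.$$

By (2) and the identities after (5), prescribing $\phi(\zeta)$ is the same as prescribing the leading coordinates of $\alpha_\zeta$ and the values $\Lambda_{\zeta,i,m_i}(g)$, $i\le r_\zeta$.

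Minimize (10) over $\phi\in\mathcal P_p$ with prescribed values on a subset $Z'$ of $Z$. Minimization over the other coordinates of $\alpha_\zeta$ produces the matrix $TM_\zeta$. Minimization over $g\in\mathcal G_p$ is covered by Theorem 2(i). The result is

$$\min|\phi(L)y|_T^2=(1+o_P(1))\sum_{\zeta\in Z'}\|\phi(\zeta)U(\zeta)\mathcal D_\zeta\|^2 .\tag{11}$$

**Step 2: residuals and trends.** Let $g=\tilde G_p-\chi$, so that $g(0)=0$ and $\tilde e=\varepsilon+g(L)w$. Lemma 2(iii) gives

$$\langle\tilde e,\bar x\rangle=\langle\varepsilon,\bar x\rangle+\big(\tilde G_p(\zeta)\psi(\zeta)-I_s\big)\big(\langle\varepsilon,\bar x\rangle+\mathbf 1\{b=1\}\eta_i\big)+\sum_{j\ge1}g_jD_j .$$

By Theorem 2(iii), the terms with $j\le p+\nu$ contribute at most

$$\|g\|\Big((p+\nu)\sum_{j\le n}\frac{\|D_j\|^2}{j}\Big)^{1/2}=O_P\big((H/T)^{1/2}+H^{3/2}/T\big)=o_P(1).$$

The other terms have $g_j=-\chi_j$ and contribute $O_P(T^{-1/2})$. Since $m_i<0$, we have $\eta\Pi\eta^*\eta_i=\eta_i$. Theorem 2(iv) therefore removes the indicator term. Finally, $\langle\tilde e,\xi-x\rangle=o_P(1)$ by Lemma 2(ii) and $|\tilde e-\varepsilon|_T=o_P(1)$. Thus

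$$\eta^*\langle\tilde e,\xi_\zeta\rangle=\Pi\eta^*\langle\varepsilon,x_\zeta\rangle+o_P(1).\tag{12}$$

**Step 3: the unrestricted estimator.** Let $K(L)w$, with the rows of $K$ in $\mathcal G_p$, be the sample projection of $\xi$ on the stationary regressors. Put $\xi^\perp=\xi-K(L)w$. By Lemmas 1(i) and 2(iv), $\|K\|=O_P(H^{1/2})$. Therefore $T^{-1}\langle\xi^\perp,\xi^\perp\rangle=T^{-1}\langle x,x\rangle+o_P(1)$.

By partitioned regression, the components of $\hat\Phi_p$ in (5) are

$$\hat\alpha=-\langle\tilde e,\xi\rangle\langle\xi^\perp,\xi^\perp\rangle^{-1}=O_P(T^{-1}),\qquad\hat G=\tilde G_p-\hat\alpha K .$$

Here $\|\hat\alpha K\|=o_P(p^{-1/2})$. Moreover

$$\hat\Sigma_p=\langle\tilde e,\tilde e\rangle+O_P(T^{-1})=I_s+o_P(1).\tag{13}$$

By (12), the leading columns of $\eta^*\hat\alpha_\zeta$ equal $-T^{-1}(\Pi\,\Xi_{\zeta,T}M_\zeta^{-1/2}+o_P(1))$.

Put $A_\zeta(\Phi)=\eta^*\Phi(\zeta)U(\zeta)\mathcal D_\zeta$ and $R=\mathrm{diag}(\sqrt{2m_i+1})_{i\le r_\zeta}$. Using (2) and Theorem 2(iii) for the first $r_\zeta$ columns, we arrive at

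$$A_\zeta(\hat\Phi_p)=[\,p^{-1/2}A_1,\ T^{-1/2}A_2\,],\qquad A_1=\begin{bmatrix}R\\0\end{bmatrix}+o_P(1),\qquad A_2=-\Pi\,\Xi_{\zeta,T}+o_P(1).\tag{14}$$

**Step 4: the eigenvalues.** Let $S_{11}$ be the sample variance of $y_{t-1}$ after the correction used in defining the eigenvalues. In the error correction regression of $(1-L/\zeta)y_t$, the coefficient of $y_{t-1}$ is $-\bar\zeta\hat\Phi_p(\zeta)$. Hence the numbers $\hat\lambda_i/(1-\hat\lambda_i)$ are the eigenvalues of $\hat\Sigma_p^{-1}\hat\Phi_p(\zeta)S_{11}\hat\Phi_p(\zeta)^*$.

For every row vector $\beta$,

$$\beta S_{11}\beta^*=\min\{|\phi(L)y|_T^2:\ \phi\in\mathcal P_p,\ \phi(\zeta)=\beta\}.$$

By (11) and (13), $\hat\lambda_i/(1-\hat\lambda_i)$ is therefore $1+o_P(1)$ times the $i$-th squared singular value of $A_\zeta(\hat\Phi_p)$.

Multiply $A_\zeta(\hat\Phi_p)$ from the left by a unitary matrix $I_s+o_P(1)$ that annihilates the lower block of $A_1$. The result is

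$$\begin{bmatrix}p^{-1/2}(R+o_P(1))&0\\0&-T^{-1/2}(\Xi^-_{\zeta,T}+o_P(1))\end{bmatrix}\begin{bmatrix}I&O_P((p/T)^{1/2})\\0&I\end{bmatrix},$$

where $\Xi^-_{\zeta,T}$ denotes the last $c_\zeta$ rows of $\Xi_{\zeta,T}$. The second factor changes the singular values by factors $1+o_P(1)$. Since $p/T\to0$, the upper block supplies the $r_\zeta$ largest ones. Both claims now follow, the second by Lemma 2(i). □

### B.3 Proof of Theorem 4

Least squares orthogonality gives

$$\langle\Phi(L)y,\Phi(L)y\rangle=\hat\Sigma_p+\langle(\Phi-\hat\Phi_p)(L)y,(\Phi-\hat\Phi_p)(L)y\rangle .$$

Every matrix $E\ge0$ satisfies

$$\log(1+\mathrm{tr}E)\le\log\det(I+E)\le\mathrm{tr}E.\tag{15}$$

If the prescribed values in (11) are conjugate at conjugate points, then the minimum is attained by a real polynomial. Indeed, taking real parts of the coefficients preserves these values and does not increase the norm. The summands for $\zeta$ and $\bar\zeta$ in (11) then agree up to a factor $1+o_P(1)$, because the two matrices $S_{11}$ are conjugate. The minimization over the values can thus be carried out separately at each point.

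All hypotheses considered allow $\Phi(\zeta)=0$. By (14), the minimal squared distance is therefore $O_P(1/p)=o_P(1)$. It follows from (11), (13) and (15) that each likelihood ratio statistic equals

$$(1+o_P(1))\,T\sum_{\zeta\in Z_0}\min_A\|A-A_\zeta(\hat\Phi_p)\|^2,\tag{16}$$

where $A$ ranges over the values of $A_\zeta(\Phi)$ permitted by the hypothesis.

**Proof of (i):** Under a rank restriction, the minimum in (16) is the sum of the $s-\bar r_\zeta$ smallest squared singular values. At a real point the restriction to real values has no effect, up to a factor $1+o_P(1)$, because $\hat\Phi_p(\zeta)$ and $S_{11}$ are real. Step 4 above gives both claims. In particular,

$$LR(r)=\sum_{\zeta\in Z_0}\|\Xi^-_{\zeta,T}\|^2+o_P(1).$$

**Proof of (ii):** The hypothesis states that the last $c_\zeta$ columns of $A_\zeta(\Phi)$ vanish. By (14) and (16),

$$LR_\beta=\sum_{\zeta\in Z_0}\|\Pi\,\Xi_{\zeta,T}\|^2+o_P(1).$$

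Subtracting $LR(r)$ leaves the rows of $\Xi_{\zeta,T}$ with $m_i=0$. The corresponding coordinates of $W$ are independent of $F$. Given $F$, the $n_\zeta c_\zeta$ entries of these rows of $\Xi_\zeta$ are thus independent standard normal variables, real or complex according to $\zeta$. A complex entry and its conjugate together contribute a $\chi^2(2)$ variable. Independence across the other points proves the claim.

**Proof of (iii):** By (15), $\Phi^R$ attains the minimum in (16) up to a factor $1+o_P(1)$. Write $A_\zeta(\Phi^R)=[p^{-1/2}A_1^R,\,T^{-1/2}A_2^R]$. Then at each point of $Z_0$,

$$\frac Tp\|A_1^R-A_1\|^2+\|A_2^R-A_2\|^2\le\|\Xi^-_{\zeta,T}\|^2+o_P(1).\tag{17}$$

Hence $A_1^R=A_1+o_P(1)$, and this matrix has rank $r_\zeta$ with probability tending to one. The rank restriction then forces $A_2^R=A_1^R\Theta$ with $\Theta=O_P(1)$.

The lower block of $A_2^R$ is consequently $o_P(1)$. The lower block of $A_2^R-A_2$ thus accounts for the right side of (17) up to $o_P(1)$. It follows that $R\Theta$ equals the upper block of $-\Pi\,\Xi_{\zeta,T}$ up to $o_P(1)$.

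The row space of $A_\zeta(\Phi^R)$ is that of $[I,(p/T)^{1/2}\Theta]$. Undoing the scaling $\mathcal D_\zeta$ gives

$$p^{m_i}T^{|m_j|}\hat B_{ij}=\theta_{m_i}(\Theta M_\zeta^{-1/2})_{ij}.$$

If $m_i>0$, row $i$ of $\Pi\,\Xi_{\zeta,T}$ is zero. If $m_i=0$, then $\theta_0=R_{ii}=1$. Lemma 2(i) completes the proof. □

### B.4 Proof of Theorem 5

**Proof of (i):** For fixed large $p$, minimizing (10) with $\phi(0)$ prescribed gives

$$\hat\Sigma_p\to I_s+(G_p-\chi,G_p-\chi)_\psi\quad\text{in probability}.$$

Here $G_p\ne\chi$, since otherwise $k^{-1}=G_p\rho^{-1}$ would be a polynomial. The matrix $\hat\Sigma_p$ decreases in $p$. Thus $\min_{j\le p}IC(j)$ exceeds a positive constant with probability tending to one. By (13), $IC(h_T)\to0$ in probability if $h_T\to\infty$ slowly enough. This proves admissibility.

**Proof of (ii):** Let $e=G_p(L)w=\varepsilon+\tau_p+g_p(L)w$ and $\Delta=\tilde G_p-G_p$. Then

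$$\langle\tilde e,\tilde e\rangle=\langle e,e\rangle-\langle\Delta(L)w,\Delta(L)w\rangle .$$

Lemma 1 and $\|g_p\|=O(p^{-1/2})$ yield

$$\langle e,e\rangle=\langle\varepsilon,\varepsilon\rangle+(g_p,g_p)_\psi+o_P(1/p).$$

The middle term has trace $(\kappa+o(1))/p$. We show below that

$$\|\gamma_p\|_\psi=s(p/T)^{1/2}(1+o_P(1))+o_P(p^{-1/2}).\tag{18}$$

By (9) and Lemma 1(i), this implies $|\Delta(L)w|_T^2=s^2p/T+o_P(1/p+p/T)$. The claim then follows from (13) and a first order expansion of $\log\det$.

To prove (18) we first compare $\|\gamma_p\|_\psi^2$ with

$$Q_p=\sum_{j=1}^p\|\langle\varepsilon_t,\varepsilon_{t-j}\rangle_0\|^2.$$

In the space of square summable rows vanishing at zero, let $P$ and $P'$ be the orthogonal projections onto $\mathcal G_p\psi$ and $\mathcal P_p$. By (5), their ranks differ by a constant. Their Hilbert–Schmidt distance therefore satisfies

$$\|P-P'\|^2=O(1)+2\|(I-P')P\|^2\le O(1)+C\sum_{j=1}^{p+\nu}\sum_{l>p-j}\|\psi_l\|^2=O(1).$$

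Let $Jf=\langle\varepsilon,f(L)\varepsilon\rangle_0$. Then $\|\gamma_p\|_\psi=\|JP\|$ and $Q_p^{1/2}=\|JP'\|$. Diagonalizing $P-P'$ and using (4) shows that $\|J(P-P')\|$ is $O(T^{-1/2})$ in $L^4$. A union bound gives

$$\max_p\big|\|\gamma_p\|_\psi-Q_p^{1/2}\big|=O_P(H^{1/4}T^{-1/2})=o_P(H^{-1/2}).$$

It remains to show that $NQ_p/p\to s^2$ uniformly. Let $E_t$ stack $\varepsilon_{t-1},\dots,\varepsilon_{t-p}$. Put $Y_t=\sum_{l=H+1}^t\varepsilon_lE_l'$, with $Y_t=0$ for $t\le H$. Then

$$N^2Q_p=\sum_t\|\varepsilon_t\|^2\|E_t\|^2+2\sum_t\varepsilon_t'Y_{t-1}E_t .$$

Centering first $\|\varepsilon_t\|^2$ and then $\|E_t\|^2$ shows that the first sum is $Ns^2p+O(pN^{1/2})$ in $L^2$.

The second sum is a martingale with variance $\sum_t\mathbb E\|Y_{t-1}E_t\|^2$. Conditioning on $\mathcal F_{t-p-1}$ gives $\mathbb E\|Y_{t-p-1}E_t\|^2\le Ns^2p$. By (3), $\|Y_{t-1}-Y_{t-p-1}\|_4\le Cp$, and also $\|E_t\|_4\le Cp^{1/2}$. The variance is therefore at most $CN(Np+p^3)$. Altogether,

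$$\mathbb E(NQ_p/p-s^2)^2\le C(1/p+p/N).$$

Along a geometric grid from $h_T$ to $H$ with any fixed ratio above one, the sum of these bounds tends to zero. Since $Q_p$ increases in $p$, letting the ratio decrease to one gives uniform convergence. This proves (18).

**Proof of (iii):** If $\kappa>0$, then $k^{-1}$ is unbounded near the unit circle, so (i) applies. The deterministic part of the expansion in (ii) equals

$$\frac{\kappa}{p_T}\Big(\frac{p_T}{p}+\frac p{p_T}\Big),$$

and the remainder is uniformly negligible relative to it. Comparing $\hat p_{IC}$ with $\lfloor p_T\rfloor\to\infty$ gives $p_T/\hat p_{IC}+\hat p_{IC}/p_T\le2+o_P(1)$. Hence $\hat p_{IC}/p_T\to1$ in probability. □

### B.5 Proof of Corollary 1

Part (i) follows from Theorem 3 and $\hat p/T\to0$. In the MFI(1) case the null limit in Theorem 4(i) depends only on the points $\zeta$, the numbers $c_\zeta$ and $Z_d$. Under a rank that is too small the statistic diverges at rate $T/\hat p$. This proves (ii). Part (iii) follows from Theorem 4(ii), the inequality $n_\zeta\le r_\zeta$, and (i). □
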